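\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\gap}{\Delta\underline{R}}
\newcommand{\mspec}{m_n^{\mathrm{spec}}}
\newcommand{\mins}{m_n^{\mathrm{ins}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{Half a Bit per Dimension:\\ The Size of Loss Insensitive Features for Smooth Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feature map is loss insensitive if it nearly preserves the Bayes risk of every bounded loss. Van Rooyen and Williamson proposed learning such maps by minimizing deficiency. We determine how small they can be when $n$ independent instances are encoded together and the posterior of each has a regular density on the $d$-dimensional simplex. At any fixed tolerance the answer is $\frac d4 n\log_2 n$ bits to leading order. We also find the term of order $n$ exactly, through a variational problem over proper losses. For the hardest loss, knowing the loss in advance saves asymptotically $d/2$ bits per instance, whatever the experiment and the tolerance.
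\end{abstract}

\section{Introduction}

Features are often stored long before anyone says what they will be used for. In the chain
$$
\mbox{instances}\longrightarrow\boxed{\mbox{Feature Map}}\longrightarrow\boxed{\mbox{Decision Rule}}\longrightarrow\mbox{action}
$$
the loss may be announced before the first box is built, or only afterwards. Van Rooyen and Williamson \cite{vRW} treat both situations. For a known loss they minimize the \emph{feature gap}, the increase in Bayes risk caused by the features. For an unknown loss they minimize a deficiency. They compare the two methods on a small example, and use rate-distortion theory to bound what any feature map can do. This leaves two questions. How small can the features be? And how much of their size is due to not knowing the loss?

We answer both for products of $n$ smooth experiments, with lower and upper bounds that agree up to $o(1)$ bits per instance. If each posterior ranges over $d$ dimensions, the features need $\frac d4\log_2 n+O(1)$ bits per instance (theorem \ref{main}). Not knowing the loss accounts for \emph{half a bit per dimension}. For the normal means model we obtain every constant in closed form (theorem \ref{normal}). These results also measure the surrogates of \cite{vRW}. The mutual information bound is too small by a factor of order $\log n$, and a guarantee obtained through the information bottleneck costs at least twice the optimal number of bits (theorem \ref{bottleneck}).

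\section{Notation and Preliminaries}

Logarithms are natural, $h$ is differential entropy and $\Phi$ is the standard normal distribution function. Total variation $\TV$ takes values in $[0,1]$. Constants $c,C>0$ may change from line to line. For $\epsilon\in(0,1)$ put
$$
t_\epsilon=2\Phi^{-1}\Big(\frac{1+\epsilon}2\Big),\qquad\mbox{so that}\qquad 2\Phi(t_\epsilon/2)-1=\epsilon .
$$

Fix a distribution $P=P_{XY}$ of instance and label on standard Borel spaces, and let $(\bm X,\bm Y)$ consist of $n$ independent draws from it. A \emph{feature map} is a Markov kernel from $\bm X$ to a finite valued feature $Z$. A \emph{bounded loss} is a measurable function $L(\bm y,a)\in[0,1]$, with any action space. It need not be a sum over coordinates. The feature gap $\gap_L$ is the minimum risk of rules that see $Z$, less the minimum risk of rules that see $\bm X$.

\begin{definition}
The \emph{loss specific size} $\mspec(\epsilon)$ is the least $m$ such that for every bounded loss some feature map with $m$ values has $\gap_L\le\epsilon$. The \emph{loss insensitive size} $\mins(\epsilon)$ is the least $m$ such that a single feature map with $m$ values has $\gap_L\le\epsilon$ for every bounded loss.
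\end{definition}

Replacing an instance by its posterior changes neither size, since the instance can be redrawn given the posterior. For labels in $\{0,\dots,d\}$, $d\ge1$, we therefore take $X$ in the open simplex
$$
\Omega=\{x\in\RR^d: x_1,\dots,x_d>0,\ x_0:=1-x_1-\dots-x_d>0\},
$$
with $\PP(Y=y\mid X=x)=x_y$. The vertices of $\Omega$ are $e_0=0,e_1,\dots,e_d$, and its barycentre is $u$. The log odds $\theta_i=\log(x_i/x_0)$ identify $\Omega$ with $\RR^d$. The Jacobian $J=\partial x/\partial\theta$ has determinant $x_0x_1\cdots x_d$.

\begin{definition}
The experiment is \emph{regular} if $X$ and its log odds $\Theta$ have smooth positive densities $f$ and $p$ such that
\begin{enumerate}
\item the second and third derivatives of $\log p$ are bounded;
\item $f(x)\le Cf((1-\delta)x+\delta u)$ for all $x\in\Omega$ and $\delta\in[0,1]$.
\end{enumerate}
\end{definition}

Examples appear in the illustrations. Taking $\delta=1$ shows that $f$ is bounded. Hence $\log f(X)$ and $\log\det J$ are integrable, and $h(X)=h(\Theta)+\EE\log\det J$.

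A convex function $\psi$ on $\Omega$ generates the proper loss \cite{Savage}
$$
\ell_\psi(y,x)=-\psi(x)-\langle\nabla\psi(x),e_y-x\rangle,
$$
whose regret is the Bregman divergence of $\psi$. Let $\Psi$ be the set of $\psi$ that are smooth, with positive definite Hessian, on a neighbourhood of $\overline\Omega$. Define
$$
\Lambda=\sup\big\{\EE\log\det\nabla^2\psi(X):\ \psi\in\Psi,\ \Var\ell_\psi(Y,X)=1\big\}.
$$
Thus $\Lambda$ measures the most curvature that a proper loss of unit variance can have.

\section{Loss Specific and Loss Insensitive Features}

\begin{theorem}\label{main}
For all regular experiments $\Lambda$ is finite, and for all $\epsilon\in(0,1)$, as $n\to\infty$,
\begin{align*}
\frac1n\log\mspec(\epsilon)&=h(X)+\frac\Lambda2+\frac d2\log\frac{d\sqrt n}{4\pi e\,t_\epsilon}+o(1),\\
\frac1n\log\mins(\epsilon)&=\frac1n\log\mspec(\epsilon)+\frac d2\log2+o(1).
\end{align*}
\end{theorem}

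All proofs are in the additional material. The ideas are as follows. A sum of $n$ proper losses fluctuates by $\sqrt n$. Thresholding it gives a bounded loss that notices a regret of $n^{-1/2}$ per instance. Regret is locally quadratic, so each posterior must be kept to accuracy $n^{-1/4}$. Conversely, running a diffusion on each instance for time $n^{-1/2}$ moves the joint law by only a constant in total variation, and the diffused instances can be encoded with finitely many values. Every proper loss thus gives a lower bound, and every diffusion an upper bound. A duality argument shows that the best of each agree.

The extra half bit appears when the loss is chosen after the features. One can then delete from the action space those actions that are nearly optimal on a fixed share of some feature value. Unless the features are $2^{dn/2-o(n)}$ times more numerous, so few actions are deleted that an observer of $\bm X$ loses almost nothing.

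\subsection{Link to Deficiency and Blind Compression}

By the randomization theorem \cite{LeCam,Torgersen}, $\sup_L\gap_L$ is the least total variation between the laws of $(\bm X,\bm Y)$ and $(\bm X',\bm Y)$, where $\bm X'$ is generated from $Z$. Up to normalization this is the objective of \cite{vRW}, so theorem \ref{main} limits every method for minimizing it.

Information theorists call this task blind compression. For finite alphabets the optimal rate is the entropy of the minimal sufficient statistic \cite{KI}; for strong converses see \cite{Khanian,Kuroiwa}. In our setting that entropy is infinite. The closest quantitative work is by Anshu, Leung and Touchette \cite{ALT}. For two labels and error $\delta$ per instance they give lower and upper bounds with leading terms $\frac14\log\frac1\delta$ and $2\log\frac1\delta$, the former for an alphabet that grows as $\delta$ falls. They ask for the trade-off between error and rate. Theorem \ref{main} gives it for regular experiments and error measured on the whole block. Its first formula is also the cost of blind compression with shared randomness, since the lower bound uses one fixed loss and the upper bound is a code of that kind.

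Hayashi and Tan \cite{HT} find the leading term for many observations of one parameter of fixed dimension. Here the dimension grows with $n$, and we know of no earlier determination of even the leading term. The fact that noise of variance $o(n^{-1/2})$ is invisible in $n$ dimensions is familiar, for instance from sample amplification \cite{AGSV}.

\subsection{Link to Quantization}

A quantizer whose output must be distributed like its input has twice the squared error, at high resolution, when shared randomness is withheld \cite{LKK,SLY,Wagner}. Our upper bound uses the same mechanism, adding noise once in the encoder and once in the decoder, and it uses Cuff's likelihood encoder \cite{Cuff}. Our problem comes with no distortion measure, however, and the matching lower bound must allow failure with probability near one. Harbuzova, Ordentlich and Polyanskiy \cite{HOP} show that one codebook serves all quadratic metrics for a Gaussian source at a cost of at most $0.11$ bit per dimension. Their encoder knows the metric, whereas ours does not know the loss.

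\subsection{Link to Rate Distortion Theory and the Information Bottleneck}

The rate-distortion function of any loss is at most $H(\bm Y)\le n\log(d+1)$ wherever it is finite. The mutual information bound of \cite{vRW} can therefore force only $O(n)$ bits, against a true order of $n\log n$.

The information bottleneck \cite{TPB} controls the feature gap for log loss, $g=I(\bm X;\bm Y\mid Z)$. Pinsker's inequality gives $\sup_L\gap_L\le\sqrt{g/2}$, which is informative only when $g<2$. Standard arguments show that this certificate is expensive.

\begin{theorem}\label{bottleneck}
For all regular experiments and all feature maps with $m$ values,
$$
\frac1n\log m\ \ge\ h(X)+\frac d2\log\frac{dn}{4\pi e\,g}.
$$
\end{theorem}

Bounded $g$ thus requires twice the leading term of theorem \ref{main}. Features of optimal size discard at least a constant times $\sqrt n$ nats of information about the labels, although no bounded loss suffers by more than $\epsilon$.

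\section{Illustrations}

\textbf{Normal Classes.} Let $Y$ be uniform on $\{0,\dots,d\}$. Let the raw instance be a standard normal vector in $\RR^{d+1}$ with $\sigma>0$ added to coordinate $Y$. For $d=1$ and $\sigma=\sqrt2$ this is equivalent to the example $\mathcal N(\pm1,1)$ of \cite{vRW}. Let $v$ be the vector $(\log x_y)_y$ centred to have sum zero, which is linear in $\theta$. Then
$$
p\propto e^{-|v|^2/2\sigma^2}\sum_ye^{v_y},\qquad f\propto e^{-|v|^2/2\sigma^2}\Big(\sum_ye^{v_y}\Big)^{d+2}.
$$
The first regularity condition follows. Up to a bounded error, $\log f$ is a sum over pairs $y<y'$ of terms $c_{yy'}r-cr^2$, where $r=|\log(x_y/x_{y'})|$ and $c_{yy'}\ge0$ depends only on which coordinate is largest. Moving towards $u$ preserves the order of the coordinates and reduces every $r$. Each term then falls by at most $c_{yy'}^2/4c$, which gives the second condition.

\medskip\noindent\textbf{Dirichlet Posteriors.} Let $f\propto\prod_yx_y^{\alpha_y-1}$ with all $\alpha_y\ge1$, as for a uniformly distributed posterior. Then $\log p$ is affine in $\theta$ apart from a multiple of $\log(1+\sum_ie^{\theta_i})$. Moving towards $u$ reduces no $x_y$ by more than a factor $d+1$. These experiments are regular too.

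\medskip\noindent\textbf{A Fixed Budget.} Suppose that $\frac1n\log m$ is given by the first formula of theorem \ref{main} with $t$ in place of $t_\epsilon$. The best achievable worst case gap then tends to $2\Phi(t/2)-1$ if the loss is announced first, and to $2\Phi(t)-1$ if it is announced last.

\medskip\noindent\textbf{Normal Means.} Our bounds also apply to real valued labels. In the normal location model the extremal proper loss is square loss, rescaled and shifted by a function of the label.

\begin{theorem}\label{normal}
Let $Y\sim\mathcal N(0,1)$ and $X\mid Y\sim\mathcal N(\tau Y,1)$ with $\tau>0$. For all $\epsilon\in(0,1)$,
\begin{align*}
\frac1n\log\mspec(\epsilon)&=\frac12\log(1+\tau^2)+\frac14\log\frac{n\tau^2}{2t_\epsilon^2(\tau^2+2)}+o(1),\\
\frac1n\log\mins(\epsilon)&=\frac1n\log\mspec(\epsilon)+\frac12\log2+o(1).
\end{align*}
\end{theorem}

The first term is $I(X;Y)$. The second, which dominates, is what mutual information fails to see.

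\section{Conclusion}

For regular experiments and for normal means we have found the optimal size of supervised features up to $o(1)$ bits per instance. Deficiency minimization, solved exactly, is half a bit per dimension away from features tailored to the hardest loss, and no loss insensitive method does better. Our feature maps come from random codebooks and are not efficient to compute. We have also not treated finite label experiments whose posteriors lie on a lower dimensional surface in the simplex.

\section{Additional Material}

\subsection{Background}

We write $\|\cdot\|$ for the norm of $L^2(P)$. We use three known results.

\medskip\noindent\textbf{Soft covering} \cite{Hayashi,Cuff}. Let $(U,W)$ have information density $\imath=\log\frac{dP_{W|U}}{dP_W}(W)$, and let $U^1,\dots,U^m$ be independent copies of $U$. For all $r$,
$$
\EE\,\TV\Big(\frac1m\sum_zP_{W|U^z},\,P_W\Big)\le\PP(\imath>r)+\frac12\sqrt{e^r/m}.
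$$

\noindent\textbf{Local asymptotic normality} \cite[Lemma 25.14]{vdV}. Suppose $Q_n\ll P$ and $\sqrt n(dQ_n/dP-1)\to T$ in $L^2(P)$. Under $P^n$ the log likelihood ratio of $Q_n^n$ converges in law to $\mathcal N(-\|T\|^2/2,\|T\|^2)$. Consequently $\TV(P^n,Q_n^n)\to2\Phi(\|T\|/2)-1$.

\medskip\noindent\textbf{Convex functions} \cite{Dudley}. A Schwartz distribution on a convex open set with positive semidefinite Hessian is a convex function. Its Hessian is a positive semidefinite matrix valued Radon measure.

\subsection{A Lower Bound from Any Proper Loss}

\begin{lemma}\label{lower}
Let $X$ have a bounded, continuous, positive density $f$ on an open set $\Omega\subseteq\RR^d$, with $\log f(X)$ integrable. Let $\ell(y,a)$, $a\in\Omega$, be such that $\ell(Y,X)$ has mean zero and variance one. Write $D(x,a)=\EE[\ell(Y,a)-\ell(Y,x)\mid X=x]$. Suppose that
$$
D(x,a)\ge c|x-a|^2,\qquad\Var\big(\ell(Y,a)-\ell(Y,x)\mid X=x\big)\le C|x-a|^2,
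$$
and that for a bounded field $H$ of symmetric matrices and all $a,v,w$,
$$
\lim_{s\to0}s^{-2}D(a+sv,a+sw)=\tfrac12(v-w)^\top H(a)(v-w).
$$
Put $R_n(t)=h(X)+\frac12\EE\log\det H(X)+\frac d2\log\frac{d\sqrt n}{4\pi et}$. Then
$$
\tfrac1n\log\mspec(\epsilon)\ge R_n(t_\epsilon)-o(1),\qquad
\tfrac1n\log\mins(\epsilon)\ge R_n(t_\epsilon)+\tfrac d2\log2-o(1).
$$
\end{lemma}

\begin{proof}
Fix $t>t_\epsilon$ and let $\mu$ be the law of $\bm X$. Write $\bm x\approx\bm a$ if $\sum_iD(x_i,a_i)\le t\sqrt n$.

\emph{Step 1: the losses.} For a nonempty measurable action space $A\subseteq\Omega^n$, let $L_A(\bm y,\bm a)$ be the indicator of $\sum_i\ell(y_i,a_i)>t\sqrt n/2$. We claim that, uniformly over $A$ and over feature maps,
\begin{equation}\label{risk}
\gap_{L_A}\ge2\Phi(t/2)-1-\mu(A^c)-\sup_{\bm a(\cdot)}\PP\big(\bm X\approx\bm a(Z)\big)-o(1),
\end{equation}
where $\bm a(\cdot)$ ranges over functions from feature values to $A$.

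An observer of $\bm X$ can play $\bm X$ whenever it lies in $A$. By the central limit theorem this has risk at most $1-\Phi(t/2)+\mu(A^c)+o(1)$.

For an observer of $Z$ it suffices to consider deterministic rules $\bm a=\bm a(Z)$. Given $(\bm X,Z)$ the labels are independent. So $W=\sum_i[\ell(Y_i,a_i)-\ell(Y_i,X_i)]$ has conditional mean $M=\sum_iD(X_i,a_i)$ and conditional variance at most $CM$. If $M>t\sqrt n$, Chebyshev's inequality gives
$$
\PP\big(W\le t\sqrt n-n^{1/3}\mid\bm X,Z\big)\le\frac{CM}{(M-t\sqrt n+n^{1/3})^2}=O(n^{-1/6}).
$$
The loss is one when $W>t\sqrt n-n^{1/3}$ and $\sum_i\ell(Y_i,X_i)>-t\sqrt n/2+n^{1/3}$. The risk is thus at least $\Phi(t/2)-\PP(\bm X\approx\bm a(Z))-o(1)$, proving \eqref{risk}.

\emph{Step 2: complete bipartite configurations are rare.} Fix an integer $k\ge1$ and $\eta>0$. Put $q=2k-1$ and $c_k=\frac d2\log(q/k^{2k/q})$. Note that $c_1=0$ and $c_k\to\frac d2\log2$. Set $\bm A^1=\bm a$ and draw $\bm X^1,\dots,\bm X^k,\bm A^2,\dots,\bm A^k$ independently from $\mu$. Let $\omega(\bm a)$ be the probability that $\bm X^r\approx\bm A^s$ for all $r,s\le k$. We claim that there are sets $G_n$ with $\mu(G_n)\to1$ on which
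\begin{equation}\label{volume}
\omega(\bm a)\le\omega_n:=\exp\{-qn(R_n(t)+c_k-\eta)\}.
\end{equation}

Take $\lambda=qd\sqrt n/(2t)$. Averaging the $k^2$ constraints and applying Markov's inequality,
$$
\omega(\bm a)\le e^{qdn/2}\prod_iI_\lambda(a_i),\qquad
I_\lambda(a)=\EE\exp\Big(-\frac\lambda{k^2}\sum_{r,s}D(X^r,A^s)\Big),
$$
where $A^1=a$ and the other $q$ points are independent with density $f$. Write each of these points as $a+w/\sqrt\lambda$. Since $f$ is bounded, $D(x,a)\ge c|x-a|^2$ and the complete bipartite graph $K_{k,k}$ is connected, the resulting integrand is dominated by a fixed Gaussian. Hence $\phi_n(a)=\log(\lambda^{qd/2}I_\lambda(a))$ is bounded above uniformly in $n$ and $a$, and we may take the limit inside the integral.

The limiting exponent is $-\frac12w^\top(k^{-2}\mathcal L\otimes H(a))w$, where $\mathcal L$ is the Laplacian of $K_{k,k}$ with one row and the corresponding column removed. By the matrix tree theorem $\det\mathcal L=k^{2k-2}$, so $\det(k^{-2}\mathcal L)=k^{-2k}$. Therefore
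$$
\phi_n(a)\to\phi(a)=q\Big[\log f(a)+\frac d2\log2\pi-\frac12\log\det H(a)\Big]+kd\log k .
$$
Choose $B$ with $\EE\max(\phi(X),-B)<\EE\phi(X)+\eta$. The functions $\max(\phi_n,-B)$ are uniformly bounded and converge pointwise. By Chebyshev's inequality the sets
$$
G_n=\Big\{\bm a:\frac1n\sum_i\phi_n(a_i)\le\EE\phi(X)+\eta\Big\}
$$
have $\mu(G_n)\to1$. Substituting the value of $\lambda$ gives \eqref{volume}.

From now on consider feature maps with $m\le\exp\{n(R_n(t)+c_k-2\eta)\}$ values, so that $m^q\omega_n\to0$.

\emph{Step 3: the loss is announced first.} Take $k=1$ and $A=G_n$. A rule uses at most $m$ actions, so $\PP(\bm X\approx\bm a(Z))\le m\omega_n\to0$. By \eqref{risk}, for large $n$ the single loss $L_{G_n}$ has gap greater than $\epsilon$ for every such feature map. Letting $\eta\downarrow0$ and $t\downarrow t_\epsilon$ gives the first bound.

\emph{Step 4: the loss is announced last.} Take $k\ge2$, and $\beta>0$ with $2\Phi(t/2)-1-2\beta>\epsilon$. Given a feature map, let $\mu_z$ be the law of $\bm X$ given $Z=z$. Call $z$ \emph{heavy} if $\PP(Z=z)\ge\beta/m$, in which case $\mu_z\le(m/\beta)\mu$. For heavy $z$ put
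$$
B_z=\big\{\bm a\in G_n:\ \mu_z\{\bm x:\bm x\approx\bm a\}\ge\beta\big\}.
$$
If $\mu(B_z)>0$, let $\nu$ be $\mu$ conditioned on $B_z$. Draw $k$ instances from $\mu_z$ and $k$ actions from $\nu$, all independently. Two applications of Jensen's inequality, as in \cite{KST}, show that all $k^2$ pairs are related by $\approx$ with probability at least
$$
\Big(\int\nu\{\bm a:\bm x\approx\bm a\}^k\,d\mu_z(\bm x)\Big)^k\ge\beta^{k^2}.
$$
For an upper bound, condition on the first action and compare the other $q$ laws with $\mu$. By \eqref{volume} the same probability is at most $(m/\beta)^k\mu(B_z)^{-(k-1)}\omega_n$. Hence
$$
\sum_{z\ \mathrm{heavy}}\mu(B_z)\le m\big(\beta^{-k^2-k}m^k\omega_n\big)^{1/(k-1)}=\big(\beta^{-k^2-k}m^q\omega_n\big)^{1/(k-1)}\to0 .
$$
Take $A=G_n\setminus\bigcup_zB_z$, so that $\mu(A^c)\to0$ uniformly over feature maps. The values that are not heavy have total probability at most $\beta$, so every rule with actions in $A$ has $\PP(\bm X\approx\bm a(Z))\le2\beta$. By \eqref{risk} the gap for $L_A$ exceeds $\epsilon$ for large $n$. Now let $\eta\downarrow0$, $t\downarrow t_\epsilon$ and $k\to\infty$.
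\end{proof}

\subsection{An Upper Bound from Any Diffusion}

Here the instance is a vector $\Theta\in\RR^d$, with positive marginal and joint densities $p(\theta)$ and $p(y,\theta)$. We assume that $\log p(\Theta)$ is integrable and that both log densities have uniformly bounded Hessians in $\theta$. Their gradients are then sub-Gaussian under $P$. Indeed, with $S=\nabla_\theta\log p(y,\theta)$, integrating
$$
p(y,\theta)e^{\langle v,S\rangle}\le e^{C|v|^2}p(y,\theta+v)
$$
gives $\EE e^{\langle v,S\rangle}\le e^{C|v|^2}$, and likewise for the marginal. The log odds of a regular experiment satisfy these assumptions, since $p(y,\theta)=x_yp(\theta)$ and all derivatives of $\log x_y$ in $\theta$ are bounded.

Let $V(\theta)$ be a continuous field of symmetric matrices with eigenvalues in a compact subset of $(0,\infty)$. Let $b$ be a Lipschitz vector field with $\EE|b(\Theta)|^2<\infty$. A \emph{step} is the kernel
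$$
K_s(\cdot\mid\theta)=\mathcal N\big(\theta+s^2b(\theta),\ s^2V(\theta)\big).
$$
Let $Q_{j,s}$ be the joint law of the label and the instance after $j$ steps.

\begin{lemma}\label{upper}
Suppose that for $j=1,2$, as $s\to0$,
\begin{equation}\label{score}
dQ_{j,s}/dP=1+js^2T+o(s^2)\quad\mbox{in }L^2(P),
\end{equation}
with $\|T\|<t_\epsilon$. Put $r_j=h(\Theta)-\frac12\EE\log\det V(\Theta)+\frac d2\log\frac{j\sqrt n}{2\pi e}$. Then
$$
\tfrac1n\log\mspec(\epsilon)\le r_1+o(1),\qquad\tfrac1n\log\mins(\epsilon)\le r_2+o(1).
$$
\end{lemma}

\begin{proof}
Fix $j$, and set $s^2=1/(j\sqrt n)$ and $Q=Q_{j,s}$. By local asymptotic normality, $\lim\TV(P^n,Q^n)<\epsilon$. Obtain $\bm U$ from $\bm\Theta$ by one step in each coordinate. If $j=2$, obtain $\bm\Theta'$ from $\bm U$ by a second step. Write $\tilde p$ for densities under this Markov chain.

\emph{Information densities.} Those of $\bm U$ with $\bm\Theta$ and, when $j=2$, of $\bm U$ with $(\bm Y,\bm\Theta')$ are
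$$
\imath_1=\sum_i\log\frac{K_s(U_i\mid\Theta_i)}{\tilde p(U_i)},\qquad
\imath_2=\sum_i\log\frac{\tilde p(Y_i\mid U_i)K_s(\Theta_i'\mid U_i)}{\tilde p(Y_i,\Theta'_i)} .
$$
Each of the products
$$
\prod_i\frac{p(U_i)}{\tilde p(U_i)},\qquad\prod_i\frac{\tilde p(Y_i\mid U_i)}{p(Y_i\mid\Theta_i)},\qquad\prod_i\frac{p(Y_i,\Theta_i')}{\tilde p(Y_i,\Theta_i')}
$$
has mean at most one. With probability at least $1-3/n$ none exceeds $n$, and then
$$
\imath_1\le\sum_i\log\frac{K_s(U_i\mid\Theta_i)}{p(U_i)}+\log n,\qquad
\imath_2\le\sum_i\log\frac{p(Y_i\mid\Theta_i)K_s(\Theta_i'\mid U_i)}{p(Y_i,\Theta_i')}+2\log n .
$$
The increments are $O(s)$ in $L^2$. The log densities have square integrable gradients and bounded Hessians, and $\log\det V$ is bounded and continuous. So each summand on the right differs by $o(1)$ in $L^1$ from
$$
-\log p(\Theta_i)-\tfrac12\log\det\big(2\pi s^2V(\Theta_i)\big)-\tfrac12|\xi_i|^2,
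$$
where $\xi_i$ is the standard normal vector driving the relevant step. This has mean $r_j$. By the law of large numbers, for every $\eta>0$ each information density is at most $n(r_j+\eta)$ with probability tending to one.

\emph{The feature map.} Draw a codebook of $m=\lceil e^{n(r_j+2\eta)}\rceil$ independent copies $\bm U^1,\dots,\bm U^m$ of $\bm U$. In the \emph{ideal} model $Z$ is uniform, and the remaining variables have their conditional law given $\bm U=\bm U^Z$. Our feature map is the conditional law of $Z$ given $\bm\Theta$ in this model. In the \emph{real} model we apply it to true data and, if $j=2$, obtain $\bm\Theta'$ by one step from $\bm U^Z$. The two models have the same conditional law given $\bm\Theta$. Their total variation distance is therefore that of their $\bm\Theta$ marginals, whose mean over codebooks tends to zero by soft covering.

Let $j=2$. Soft covering also shows that the ideal law of $(\bm Y,\bm\Theta')$ is within $o(1)$ of $Q^n$ on average. For large $n$, some codebook thus makes the real law of $(\bm Y,\bm\Theta')$ lie within $\epsilon$ of $P^n$. Any rule for $\bm\Theta$ can be applied to $\bm\Theta'$, so $\gap_L\le\epsilon$ for every bounded loss.

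Let $j=1$. Given a loss, choose a rule for $\bm\Theta$ with risk within $1/n$ of the minimum, and apply it to $\bm U^Z$. Averaged over codebooks, the ideal law of $(\bm Y,\bm U^Z)$ is exactly $Q^n$. The average real excess risk is therefore at most $\TV(P^n,Q^n)+o(1)$, uniformly in the loss. For large $n$ some codebook, depending on the loss, has gap at most $\epsilon$. In both cases let $\eta\downarrow0$.
\end{proof}

Let $\mathcal C$ be the convex cone of pairs $(V,b)$ with $V=\eta I+V_0$, where $\eta>0$, the fields $V_0$ and $b$ are smooth with compact support, and $V_0$ is positive semidefinite. Let $G=\frac12\tr(V\nabla^2)+\langle b,\nabla\rangle$, with formal adjoint $G^*$.

\begin{lemma}\label{expansion}
For all regular experiments and all $(V,b)\in\mathcal C$, \eqref{score} holds with
$$
T(V,b)(y,\theta)=\frac{G^*p_y(\theta)}{p_y(\theta)},\qquad\mbox{where }p_y=p(y,\cdot).
$$
\end{lemma}

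\begin{proof}
Write the increments as $sw_1,\dots,sw_j$. If the final point is $\theta$, step $i$ starts from $\theta^i=\theta-s(w_i+\dots+w_j)$. With $\varphi_V$ the density of $\mathcal N(0,V)$, the density of $Q_{j,s}$ at $(y,\theta)$ is
$$
\int p_y(\theta^1)\prod_{i=1}^j\varphi_{V(\theta^i)}\big(w_i-sb(\theta^i)\big)\,dw .
$$
This expression equals $p_y(\theta)$ at $s=0$, and the substitution $w\mapsto-w$ shows that it is even in $s$. Put $S=\nabla\log p_y(\theta)$. The second and third derivatives of $\log p_y$ are bounded. So for small $|s|$ the integrand and its first three $s$-derivatives are bounded in absolute value by
$$
Cp_y(\theta)(1+|S|)^3\exp\big(C|s||S||w|-c|w|^2\big).
$$
The integral of this bound over $w$ is at most $Cp_y(\theta)(1+|S|)^3e^{Cs^2|S|^2}$. As $S$ is sub-Gaussian, $(1+|S|)^3e^{Cs_0^2|S|^2}\in L^2(P)$ for some $s_0>0$. Taylor's theorem now gives $dQ_{j,s}/dP=1+s^2T_j+O(s^3)$ in $L^2(P)$, for some $T_j\in L^2(P)$. For smooth compactly supported $F$, taking $j$ steps changes $\int Fp_y$ by $js^2\int(GF)p_y+o(s^2)$. Hence $T_jp_y=jG^*p_y$.
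\end{proof}

\subsection{Duality between Losses and Diffusions}

For a regular experiment define
$$
\Gamma(V)=\exp\Big(\frac1d\EE\log\det V(\Theta)\Big),\qquad
\kappa=\inf\{\|T(V,b)\|:(V,b)\in\mathcal C,\ \Gamma(V)\ge1\}.
$$

\begin{lemma}\label{duality}
$\kappa\le\frac d2\exp\big(\frac1d(\Lambda+2\,\EE\log\det J)\big)$.
\end{lemma}

\begin{proof}
We may assume $\kappa>0$. Put $\Lambda_0=d\log(2\kappa/d)-2\,\EE\log\det J$. We must show that $\Lambda\ge\Lambda_0$.

The map $T$ is linear and $\log\det$ is concave, so the functions $T(V,b)$ in the definition of $\kappa$ form a convex set. Let $\kappa\ell$, with $\|\ell\|=1$, be the point of least norm in its closure. The projection inequality and homogeneity give
\begin{equation}\label{separate}
\EE[\ell\,T(V,b)]\ge\kappa\,\Gamma(V)\qquad\mbox{for all }(V,b)\in\mathcal C.
\end{equation}

\emph{Step 1: $\ell$ is a proper loss.} View $\ell_y=\ell(y,\cdot)$ as a locally square integrable function of $x\in\Omega$. Derivatives below are in $x$, in the sense of distributions. Let $\alpha$ be a positive semidefinite matrix field and $\beta$ a vector field, both smooth with compact support in $\Omega$. In log odds coordinates, the operator $\frac12\tr(\alpha\nabla^2)+\langle\beta,\nabla\rangle$ has smooth compactly supported coefficients $(V_0,b)$, with $V_0=J^{-1}\alpha J^{-\top}$. Letting $\eta\downarrow0$ in \eqref{separate},
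$$
0\le\EE[\ell\,T(V_0,b)]=\int f\sum_yx_y\Big(\tfrac12\tr(\alpha\nabla^2\ell_y)+\langle\beta,\nabla\ell_y\rangle\Big).
$$
Taking $\alpha=0$ and both signs of $\beta$ gives $\sum_yx_y\nabla\ell_y=0$. Define $\psi=-\sum_yx_y\ell_y$. Then $\partial_i\psi=\ell_0-\ell_i$, which says that $\ell=\ell_\psi$ almost everywhere. Differentiating $\sum_yx_y\nabla\ell_y=0$ gives $\sum_yx_y\nabla^2\ell_y=\nabla^2\psi$. Thus
$$
0\le\EE[\ell\,T(V_0,b)]=\frac12\int f\tr(\alpha\nabla^2\psi).
$$
So $\psi$ is convex and $\nabla^2\psi$ is a positive semidefinite measure. Let $H$ be the density of its absolutely continuous part.

\emph{Step 2: its curvature is large.} By \eqref{separate}, for all $\eta>0$,
\begin{equation}\label{test}
\kappa\,\Gamma\big(\eta I+J^{-1}\alpha J^{-\top}\big)\le\eta\|T(I,0)\|+\frac12\int f\tr(\alpha\nabla^2\psi).
\end{equation}
This extends to bounded Borel positive semidefinite $\alpha$ of compact support, by dominated convergence. Indeed, such an $\alpha$ is a limit of uniformly bounded smooth positive semidefinite fields with a common compact support, almost everywhere for both Lebesgue measure and $\tr\nabla^2\psi$.

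Fix $\gamma>0$. Take a compact subset of $\Omega$ and remove a Lebesgue null set carrying the singular part of $\nabla^2\psi$. Let $\alpha=(H+\gamma I)^{-1}$ on what remains, and $\alpha=0$ elsewhere. The last term of \eqref{test} is then at most $d/2$. Let the compact set increase to $\Omega$, using monotone convergence on the left. Then drop $\eta I$ on the left and let $\eta\downarrow0$ on the right. This gives $\kappa\,\Gamma(J^{-1}(H+\gamma I)^{-1}J^{-\top})\le d/2$, that is,
\begin{equation}\label{curvature}
\EE\log\det(H(X)+\gamma I)\ge\Lambda_0,
\end{equation}
where the left side may be $+\infty$.

\emph{Step 3: smoothing.} Put $\psi_1=\psi+\gamma|x|^2/2$, so that $\|\ell_{\psi_1}\|\le1+C\gamma$. For $0<\delta<\frac12$ put $x^\delta=(1-\delta)x+\delta u$ and $\psi_2(x)=\psi_1(x^\delta)$. This function is convex and Lipschitz on a neighbourhood of $\overline\Omega$. Almost everywhere,
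$$
\ell_{\psi_2}(y,x)=(1-\delta)\ell_{\psi_1}(y,x^\delta)+\delta\sum_{y'}u_{y'}\ell_{\psi_1}(y',x^\delta).
$$
Let $f_\delta$ be the density of $X^\delta$. Jensen's inequality gives
$$
\|\ell_{\psi_2}\|^2\le\int f_\delta(x)\sum_yx_y\ell_{\psi_1}(y,x)^2\,dx .
$$
As $\delta\downarrow0$ we have $f_\delta\to f$ pointwise, and $f_\delta\le Cf$ by the second regularity condition. The right side therefore tends to $\|\ell_{\psi_1}\|^2$. The absolutely continuous part of $\nabla^2\psi_2$ has density $H_2(x)=(1-\delta)^2(H(x^\delta)+\gamma I)$. Since $\log\det(H+\gamma I)$ is bounded below, Fatou's lemma and \eqref{curvature} give $\liminf_{\delta\downarrow0}\EE\log\det H_2(X)\ge\Lambda_0$.

Finally, let $\psi_3$ be a mollification of $\psi_2$. Its Hessian dominates the mollification of $H_2$, which is at least $\gamma I/4$, so $\psi_3\in\Psi$. As the mollifier shrinks, $\ell_{\psi_3}\to\ell_{\psi_2}$ boundedly almost everywhere, and the mollification of $H_2$ tends to $H_2$ almost everywhere. Apply Fatou's lemma once more. Choosing $\gamma$, then $\delta$, then the mollifier, we obtain for every $\eta>0$ some $\psi_3\in\Psi$ with
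$$
\Var\ell_{\psi_3}(Y,X)\le(1+\eta)^2,\qquad\EE\log\det\nabla^2\psi_3(X)\ge\Lambda_0-\eta .
$$
The variance is positive, since a constant loss has zero regret. Rescaling to unit variance gives $\Lambda\ge\Lambda_0-\eta-d\log(1+\eta)$. Let $\eta\downarrow0$.
\end{proof}

\subsection{Proofs of the Theorems}

\subsubsection{Proof of Theorem \ref{main}}

\begin{proof}
Let $\psi\in\Psi$ have $\Var\ell_\psi(Y,X)=1$, and add a constant to make the mean zero. The loss $\ell_\psi$ is Lipschitz on $\overline\Omega$, and its regret is the Bregman divergence of a smooth strongly convex function. So lemma \ref{lower} applies with $H=\nabla^2\psi$.

Let $\kappa'>\kappa$. Rescaling a nearly optimal pair gives $(V,b)\in\mathcal C$ with $\|T(V,b)\|<t_\epsilon$ and $\Gamma(V)\ge t_\epsilon/\kappa'$. By lemmas \ref{upper} and \ref{expansion},
$$
h(\Theta)+\frac d2\log\frac{j\kappa'\sqrt n}{2\pi e\,t_\epsilon}+o(1)
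$$
is an upper bound on $\frac1n\log\mspec(\epsilon)$ for $j=1$, and on $\frac1n\log\mins(\epsilon)$ for $j=2$. Comparison with the lower bound for each $\psi$ shows that $\Lambda<\infty$, and a quadratic $\psi$ shows that $\Lambda>-\infty$.

Taking the supremum over $\psi$ gives the lower bounds of the theorem. For the upper bounds, let $\kappa'$ decrease to the bound of lemma \ref{duality} and use $h(X)=h(\Theta)+\EE\log\det J$.
\end{proof}

\subsubsection{Proof of Theorem \ref{bottleneck}}

\begin{proof}
We use the single letter reduction of \cite{WW}. Put $W_i=(Z,Y_1,\dots,Y_{i-1})$. Given $X_i$, the label $Y_i$ is independent of $W_i$, so its posterior given $W_i$ is $\hat X_i=\EE[X_i\mid W_i]$. By the chain rule and Pinsker's inequality,
$$
g=\sum_i\big[H(Y_i\mid W_i)-H(Y_i\mid X_i)\big]=\sum_i\EE D_{KL}(X_i,\hat X_i)\ge\frac12\sum_i\EE|X_i-\hat X_i|^2 .
$$
Given $X_1,\dots,X_{i-1}$, the earlier labels are independent of $(X_i,Z)$. Hence
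$$
\log m\ge I(\bm X;Z)=\sum_iI(X_i;Z,X_1,\dots,X_{i-1})\ge\sum_iI(X_i;W_i)\ge nh(X)-\sum_ih(X_i-\hat X_i).
$$
The Gaussian maximum entropy bound and concavity of the logarithm show that the last sum is at most $\frac{dn}2\log\frac{4\pi eg}{dn}$.
\end{proof}

\subsubsection{Proof of Theorem \ref{normal}}

\begin{proof}
Put $\sigma=\sqrt{1+\tau^2/2}$ and
$$
\ell(y,a)=\frac1\sigma\Big[\frac\tau2\big((a-\tau y)^2-1\big)-y(a-\tau y)\Big].
$$
Since $X-\tau Y$ is standard normal and independent of $Y$, the variable $\ell(Y,X)$ has mean zero and variance one. Up to a function of $y$, we have $\sigma\ell(y,a)=\frac\tau2a^2-(1+\tau^2)ya$. Given $X=x$, the label has mean $\tau x/(1+\tau^2)$ and variance $1/(1+\tau^2)$. Hence $D(x,a)=\frac\tau{2\sigma}(x-a)^2$, and the conditional variance in lemma \ref{lower} is $(1+\tau^2)(x-a)^2/\sigma^2$. That lemma applies with $\Omega=\RR$ and $H=\tau/\sigma$.

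For the upper bound take $\Theta=X$, a constant $V>0$, and $b(x)=-\beta Vx$ with $\beta=1/(\tau^2+2)$. After $j$ steps the instance is normal given $Y$, with mean $\tau(1-\beta Vs^2)^jY$ and variance $1+jV(1-2\beta)s^2+O(s^4)$. Differentiating the normal density gives \eqref{score} with
$$
T=V\Big[\big(\tfrac12-\beta\big)\big((x-\tau y)^2-1\big)-\beta\tau y(x-\tau y)\Big]=\frac{V\tau}{2\sigma}\,\ell(y,x).
$$
So lemma \ref{upper} applies for all $V<2\sigma t_\epsilon/\tau$. As $V$ increases to this limit, both lemmas give
$$
h(X)+\frac12\log\frac{j\tau\sqrt n}{4\pi e\,\sigma t_\epsilon}+o(1),
$$
with $j=1$ for the loss specific size and $j=2$ for the loss insensitive size. Substituting $h(X)=\frac12\log(2\pi e(1+\tau^2))$ gives the stated formulas.
\end{proof}

\end{document}
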